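\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbf E}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Sharp Threshold for Predicting the Long-Run Impact\\ of Fairness Regulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An institution repeatedly selects individuals from two groups and pays a convex penalty on the difference between their selection rates. Its decisions affect future qualifications through a positive Markov kernel common to both groups. Without the penalty, the groups always become equal. We ask when the outcome under regulation can be predicted. Let $\epsilon$ be the mobility of the population and $\Delta^*$ the largest disparity that is not fined. If $\epsilon>(1-\Delta^*)/2$, the groups become equal geometrically fast. For every smaller mobility bound there is a society, meeting that bound, in which it is undecidable whether a given population reaches equality or keeps a large gap forever. This holds for every convex penalty and all group sizes. We also prove that no algorithm recognizes the dynamics under which demographic parity equalizes all initial populations. On the positive side, we characterize the convex disparity penalties that lead to equality under every positive kernel, and we show that a sufficiently patient institution generically reaches equality under any demographic parity penalty.
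\end{abstract}

\section{Introduction}

Fairness regulations are adopted partly in the hope that they will become unnecessary. If two groups are selected at equal rates for long enough, their qualifications should eventually agree. It has been known since Coate and Loury \cite{CL} that this hope can fail, and a central aim of the work on long-term fairness is to identify the circumstances in which it is justified \cite{Liu,MOS,Zhang}.

Montaseri and Gohari \cite{MG} pose this question in a particularly clean model. Qualifications take finitely many values, both groups respond to decisions in the same way, and a myopic institution trades utility against a fine for disparity. They show that the groups become equal when there is no fine, that a fine can prevent this, and that it cannot do so when all transition probabilities are large enough. One would like to replace this sufficient condition by an exact one, so that a regulator who knows the model could tell whether a regulation will work.

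We show that no such condition can be computable, and we find exactly how much mobility is needed to rule out the difficulty. Every convex penalty has a critical mobility $(1-\Delta^*)/2$, where $\Delta^*$ is the disparity that it tolerates. Above this value, equality is guaranteed. Arbitrarily close below it, a regulated population can simulate a universal Turing machine and become equal precisely when the machine halts (Theorem \ref{th:threshold}). For penalties with no tolerance, the constant in the sufficient condition of \cite{MG} is therefore the boundary between guaranteed equality and undecidability. Asking for equality from \emph{all} initial populations does not help. That question is undecidable too, even when selection never hurts an individual's next qualification and the only stationary state is an equal one (Theorem \ref{th:global}).

We then ask which regulations need no prediction. Among convex penalties on the difference between the selected parts of the two groups, those that always lead to equality are exactly those under which one disparity cannot offset another (Theorem \ref{th:safe}). One of them enforces exact demographic parity at every step, at a finite total cost in utility. Finally, an institution that cares enough about the future generically reaches equality under any demographic parity penalty (Theorem \ref{th:patient}).

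\section{Problem Formulation}

We use the model of \cite{MG}. The groups $\A$ and $\B$ have fixed shares $p_\A,p_\B>0$ of the population, the smaller of which is $p_{\min}$. A \emph{society} consists of a finite set $\Y\subset\mathbb R\setminus\{0\}$ of qualification levels and a kernel $q(y'|y,d)$. This is the probability that an individual at level $y$ who receives the decision $d\in\{0,1\}$ moves to level $y'$. A society is \emph{rational} if its levels and transition probabilities are rational. We write $y_{\max}=\max_{y\in\Y}|y|$ and $x_+=\max(x,0)$.

Let $a_t$ and $b_t$ be the distributions of the qualification $Y_t$ in the two groups. Masses are always measured as fractions of a group. At each time the institution chooses a randomized policy, depending on the group $C$ and on $Y_t$, that maximizes
\begin{equation}\label{eq:obj}
\E[D_tY_t]-g(\Delta_t),\qquad \Delta_t=\bigl|\Pr(D_t=1|C=\A)-\Pr(D_t=1|C=\B)\bigr|.
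\end{equation}
The penalty $g:[0,\infty)\to[0,\infty)$ is convex and non-decreasing, with $g(0)=0$. We have absorbed into $g$ the multiplier $\lambda$ of \cite{MG}. A \emph{trajectory} is any sequence $(a_t,b_t)$ generated by optimal policies, with ties broken arbitrarily.

\begin{definition}
The \emph{mobility} of a society and the \emph{tolerance} of a penalty are
\[
\epsilon=|\Y|\cdot\min_{y,y',d}q(y'|y,d),\qquad \Delta^*=\max\{\Delta\in[0,1]:g(\Delta)=0\}.
\]
\end{definition}

Mobility $\epsilon$ means that, at each step, every individual has probability $\epsilon$ of receiving a fresh, uniformly random qualification. We measure inequality by
\[
G_t=\TV(a_t,b_t)=\tfrac12\sum_y|a_t(y)-b_t(y)|,\qquad \delta_t=\sum_{y>0}\bigl(a_t(y)-b_t(y)\bigr).
\]
Along a trajectory, $\Delta_t\le|\delta_t|\le G_t$ (Lemma \ref{lem:policy}). The next definition follows \cite{MOS}.

\begin{definition}
A trajectory \emph{reaches equality} if $G_t\to0$. A regulation is \emph{equalizing} in a society if every trajectory, from every pair of initial distributions, reaches equality.
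\end{definition}

\subsection{A simplification}

Much of the literature imposes the hard constraint $\Delta_t=0$ in place of a penalty. This needs no separate treatment. If $g(\Delta)=\lambda\Delta$ with $\lambda>y_{\max}$, then raising the lower selection rate improves any policy with $\Delta>0$. The optimal policies are therefore those of the hard constraint. The societies constructed for Theorems \ref{th:threshold} and \ref{th:global} have $y_{\max}<1$. Hence both theorems also hold for the hard constraint, with $\Delta^*=0$.

\subsection{Related Work}

Liu et al.\ \cite{Liu} showed that a fairness constraint can harm a group in one step. Mouzannar, Ohannessian and Srebro \cite{MOS} gave conditions for equality with binary qualifications. Zhang et al.\ \cite{Zhang} studied equilibria when qualifications are hidden, and noted that uniqueness of an equilibrium does not ensure convergence. More recently, Pokharel et al.\ \cite{Pok} proved long-run parity in a two-type model of meritocratic selection, and Jabbari and Wang \cite{JW} found investment policies that reduce disparity cheaply under assumptions on the score dynamics.

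The closest work is \cite{MG}. Its Theorem 3 gives equality for $g=0$ and $\epsilon>0$, and its Theorem 4 gives equality for every $g$ when $\epsilon>1/2$. The first part of our Theorem \ref{th:threshold} interpolates between these results, and the second part is its converse. That paper also conjectures convergence when selection is beneficial and individuals move only between adjacent levels. We do not address this conjecture, since our kernels allow other moves. We know of no earlier undecidability result for the long-run effect of a fairness regulation.

The encoding of Turing machines by piecewise linear maps is due to Moore \cite{Moore}, Koiran, Cosnard and Garzon \cite{KCG}, and Siegelmann and Sontag \cite{SS}. Blondel et al.\ \cite{BBKT} proved that global convergence of saturated linear systems is undecidable. From them we take the idea of starting from Hooper's theorem \cite{Hooper} and making invalid states decay. Related results were recently obtained for model predictive control \cite{Lof} and Hawkes processes \cite{BK}. Running a network on a single unit with delayed feedback is also a known idea; see \cite{Stelzer}. These results do not apply directly here. Our feedback is the optimal response to a prescribed penalty, and near the threshold it can enlarge the gap between the groups only by a factor barely above one.

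Lemma \ref{lem:contract} is Doeblin's contraction argument, which is also used in \cite{MG}. The proof of Theorem \ref{th:patient} adapts the value-loss method of turnpike theory \cite{McK,Sch}.

\section{Predicting the Dynamics of the Population}

Our main result locates the mobility at which prediction becomes impossible.

\begin{theorem}\label{th:threshold}
Fix any group shares and any penalty $g$, with tolerance $\Delta^*$.
\begin{enumerate}[(a)]
\item The penalty is equalizing in every society with mobility $\epsilon>(1-\Delta^*)/2$. More precisely,
\[
G_{t+1}\le\max\{1-\epsilon,\;2-2\epsilon-\Delta^*\}\,G_t\qquad(t\ge1).
\]
\item Let $0<\epsilon_0<(1-\Delta^*)/2$. There is a society with mobility at least $\epsilon_0$, and an algorithm that turns each input of a universal Turing machine into rational distributions $(a_0,b_0)$, such that every trajectory from $(a_0,b_0)$ satisfies
\begin{align*}
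&G_t\to0&&\text{if the machine halts on that input,}\\
&G_t\ge\delta_t>\epsilon_0+\Delta^*\ \text{ for all }t&&\text{if it does not.}
\end{align*}
Hence it is undecidable which initial populations of this society reach equality.
\end{enumerate}
The society in (b) can be taken rational whenever $g'_+(0)>0$. The same holds for $g(\Delta)=\lambda\Delta^2$ and $g(\Delta)=\lambda(\Delta-\Delta^*)_+$ when $\lambda$, $\Delta^*$ and the group shares are rational.
\end{theorem}

The proof is in Appendix \ref{app:threshold}. As an illustration, take the hard constraint and $\epsilon_0=0.49$. Without regulation, the gap in the resulting society nearly halves at every step. With regulation, no algorithm can tell whether the gap will vanish or whether the qualified fractions of the groups will always differ by more than 49 percentage points.

The following example shows where the threshold comes from.

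\begin{example}
Take $\Y=\{-1,-s,1\}$ with $s<p_{\min}$, and impose the hard constraint. With probability $\epsilon$ an individual's level is redrawn uniformly. Otherwise the levels $\pm1$ are kept, and an individual at $-s$ moves to $1$ if rejected and to $-1$ if selected. For $\epsilon=0.3$ this is the kernel of Example 1 in \cite{MG}. The institution closes a small gap $\delta_t>0$ by selecting mass $\delta_t$ of group $\B$ at level $-s$. This adds a second copy of the gap to the first, so $\delta_{t+1}=2(1-\epsilon)\delta_t$ for $t\ge1$ as long as the gap is small. Small gaps grow exactly when $\epsilon<1/2$.
\end{example}

Near the threshold this amplification is far too weak to run a computation directly. We therefore place the population at a tipping point between equality and lasting inequality, and store the computation in deviations of order $4^{-t}$. Relative to that shrinking scale, the delayed effects of decisions can have arbitrarily large gain. When the machine halts, it emits one pulse that nothing suppresses. The weak amplification then carries the population to equality.

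\begin{remark}
For a rational society as in (b), no computable function of $(a_0,b_0)$ bounds the time at which $\delta_t$ first falls below $\epsilon_0$, over the populations for which it ever does. Otherwise a finite simulation would decide the halting problem.
\end{remark}

\subsection{Equality from all initial populations}

A regulator may ask only for a condition on the dynamics under which the regulation is equalizing. We show that no computable condition is both necessary and sufficient, even under favorable assumptions. We say that \emph{selection is beneficial} if $q(\cdot|y,1)$ weakly stochastically dominates $q(\cdot|y,0)$ for every $y$.

\begin{theorem}\label{th:global}
Fix any group shares and any penalty with $g'_+(0)>0$. No algorithm decides, given a rational society, whether the penalty is equalizing in it. This remains true for societies with all of the following properties: the mobility is at least $10^{-4}$, selection is beneficial, and there is a unique stationary state, in which the groups have the same distribution.
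\end{theorem}

The proof is in Appendix \ref{app:global}. The tipping point used above is itself an unequal stationary state, so a different construction is needed. We arrange that the total pending influence of past decisions never increases, and that it is conserved only along valid runs of a given machine.

\section{Regulations That Need No Prediction}

Demographic parity compares only total selection rates. A surplus among one kind of applicant can therefore be offset by a deficit among another. We now show that this is exactly what makes a penalty unsafe.

Suppose that individuals carry a feature $X\in\mathbb N$ that the regulator can observe. A society now consists of a finite set of features, a distinct nonzero qualification $y(x)$ for each of them, and a kernel as before. Put
\[
v_t(x)=\Pr(D_t=1,X_t=x\,|\,C=\A)-\Pr(D_t=1,X_t=x\,|\,C=\B).
\]
The institution maximizes $\E[D_tY_t]-\Psi(v_t)$, where $\Psi$ is a real-valued convex function on finitely supported sequences. The objective \eqref{eq:obj} is the case $\Psi(v)=g(|\sum_xv(x)|)$.

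\begin{definition}
The penalty $\Psi$ is \emph{offset-free} if replacing one coordinate of $v$ by zero never increases $\Psi(v)$, whenever the positive and negative parts of $v$ each have mass at most one.
\end{definition}

\begin{theorem}\label{th:safe}
Fix any group shares. A convex penalty $\Psi$ is equalizing in every society of positive mobility if and only if it is offset-free. In that case every trajectory satisfies
\[
G_t\le(1-\epsilon)^tG_0,\qquad\sum_{t\ge0}\bigl|\E[D_tY_t]-u^{\mathrm{UM}}_t\bigr|\le\frac{y_{\max}G_0}{\epsilon^2},
\]
where $u_t^{\mathrm{UM}}$ is the utility at time $t$ of an unregulated institution that starts from the same population.
\end{theorem}

The proof is in Appendix \ref{app:safe}. The penalty $\Psi(v)=\lambda\sum_x|v(x)|$ is offset-free. For $\lambda>y_{\max}$ it forces $v_t=0$, and hence $\Delta_t=0$, at every step. A regulator who knows nothing about $q$ can thus obtain immediate parity, long-run equality and a finite total loss of utility together. The drawback is that, until the gap closes, parity is achieved by rejecting some qualified applicants.

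\subsection{Patient institutions}

We return to the objective \eqref{eq:obj} and drop the assumption of myopia. An institution with discount factor $\gamma\in(0,1)$ chooses a sequence of policies that maximizes
\[
\sum_{t\ge0}\gamma^t\bigl(\E[D_tY_t]-g(\Delta_t)\bigr).
\]

\begin{theorem}\label{th:patient}
Consider a society of positive mobility in which exactly one rule $d:\Y\to\{0,1\}$ maximizes the long-run average utility. There is $\gamma_0<1$, depending only on the society and the group shares, with the following property. For every $\gamma\in(\gamma_0,1)$ and all initial distributions, every optimal sequence of policies has $G_t\to0$ geometrically. This holds under every penalty $g$ and under the hard constraint.
\end{theorem}

The proof is in Appendix \ref{app:patient}. The uniqueness hypothesis only excludes exact ties among finitely many rules.

\section{Conclusion}

For a myopic institution, every convex demographic parity penalty has a critical mobility $(1-\Delta^*)/2$. Above it the groups always become equal, and below it complete knowledge of the model does not suffice to compute whether they will. These are worst-case results: the societies have many levels and exactly specified parameters. They show that a general guarantee must either restrict the dynamics or change the incentives. Offset-free penalties and patient institutions are two ways to do the latter.

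We have not settled decidability at the critical mobility itself. We also leave open the best mobility constant in Theorem \ref{th:global}, and the extension of that theorem to penalties with $g'_+(0)=0$.

\appendix
\section{Proofs}

\subsection{Useful lemmas}

The first lemma describes the optimal policies for \eqref{eq:obj}. It refines the structural properties established in \cite{MG}, and it holds equally with the groups exchanged.

\begin{lemma}\label{lem:policy}
Let $\pi_\A\ge\pi_\B$ be the masses that the distributions $a$ and $b$ give to positive levels, and let $\delta=\pi_\A-\pi_\B$. Consider an optimal policy, with selection rates $S_\A,S_\B$.
\begin{enumerate}[(a)]
\item Each group is selected from the highest level downwards, both rates lie in $[\pi_\B,\pi_\A]$, and
\[
(\pi_\A-S_\A)+(S_\B-\pi_\B)\le(\delta-\Delta^*)_+.
\]
\item Let $-s_0>\dots>-s_J$ be the highest negative levels, and suppose that $s_J<p_{\min}y$ for every positive level $y$. Suppose also that $g(\Delta)-p_\B s_j\Delta$ has a unique minimizer $\Lambda_j$ on $[0,\infty)$. Then at level $-s_j$ nobody is selected from $\A$, and the mass selected from $\B$ is
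\[
z_j=\min\Bigl\{b(-s_j),\ \Bigl(\delta-\Lambda_j-\sum_{i<j}b(-s_i)\Bigr)_+\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Exchanging a selected individual for a better rejected one in the same group raises utility and preserves the rates. This proves the first claim. If a rate lies outside $[\pi_\B,\pi_\A]$, projecting both rates onto this interval raises utility and does not increase the disparity. Finally, the left side of the inequality equals $\delta-(S_\A-S_\B)$. If it exceeded $(\delta-\Delta^*)_+$, it would be positive and we would have $S_\A-S_\B<\Delta^*$. Moving one rate $S_c$ slightly towards $\pi_c$ would then raise utility without raising the penalty.

(b) The claim about $\A$ follows from $S_\A\le\pi_\A$. Put $\Pi_j=\pi_\B+\sum_{i<j}b(-s_i)$. The convex function $x\mapsto g(|x|)-p_\B s_jx$ strictly decreases up to $\Lambda_j$ and strictly increases afterwards.

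Suppose that more than $z_j$ is selected. Then $S_\B>\Pi_j+z_j\ge\pi_\A-\Lambda_j$, so $S_\A-S_\B<\Lambda_j$. Lowering $S_\B$ slightly gains utility at rate at least $p_\B s_j$, and so improves the objective.

Suppose that less than $z_j$ is selected. Then $S_\B<\Pi_j+z_j\le\pi_\A-\Lambda_j$, and raising $S_\B$ slightly loses utility at rate at most $p_\B s_j$. If $S_\A<\pi_\A$, raising both rates equally is an improvement, because $p_\A y>s_J$ for every positive $y$. If $S_\A=\pi_\A$, then $S_\A-S_\B>\Lambda_j$, and raising $S_\B$ alone is an improvement.
\end{proof}

\begin{lemma}\label{lem:contract}
If two laws of $(Y_t,D_t)$ are at total variation distance $x$, the resulting laws of $Y_{t+1}$ are at distance at most $(1-\epsilon)x$. Consequently, for any policy and any rule $d^*:\Y\to\{0,1\}$,
\[
G_{t+1}\le(1-\epsilon)\min\Bigl\{1,\ G_t+\sum_{c}\Pr\bigl(D_t\ne d^*(Y_t)\,|\,C=c\bigr)\Bigr\}.
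\]
\end{lemma}

\begin{proof}
Write $q=\epsilon/|\Y|+(1-\epsilon)q'$ with $q'$ a kernel. The first term cancels in a difference, and $q'$ does not increase total variation. For the second claim, note that the laws of $(Y_t,d^*(Y_t))$ in the two groups are at distance $G_t$, and apply the triangle inequality.
\end{proof}

Next we build societies in which decisions have prescribed delayed effects. The data of the construction are:
\begin{itemize}
\item a number $\rho\in(1/2,1)$, and masses $m_0,\dots,m_J>0$ with sum $m<1-\rho$;
\item numbers $0<s_0<\dots<s_J<p_{\min}/2$;
\item rows $h_j=(h_{j1},\dots,h_{jL})$ with $|h_{jk}|\le\rho^k$, for $0\le j\le J$;
\item a periodic sequence $r_t\in[-1,1]$.
\end{itemize}
A \emph{stage of bias $\theta$} is a pair of levels, one positive and one negative. An individual sent to the stage lands on its positive level with probability $\theta$. The society has the following levels.
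\begin{itemize}
\item The \emph{marginal} levels $-s_0,\dots,-s_J$.
\item For each distinct row $h$ and each $d\in\{0,1\}$, a \emph{track} of stages $(h,d,k)$, $1\le k\le L$. For $h=h_j$, the bias of $(h,d,k)$ is $((-1)^dh_{jk})_+/\rho^k$.
\item Two \emph{cycles} of stages, each indexed by $t$ modulo the period of $r$. Their biases are $(r_t)_+$ and $(-r_t)_+$ respectively.
\item A negative \emph{idle} level, and any number of negative \emph{spare} levels.
\end{itemize}
The non-marginal levels receive distinct rational values with $1/2<|y|<1$.

Define a kernel $q^\circ$ as follows. From $-s_j$, the decision $d$ leads to the stage $(h_j,d,1)$. Each track stage leads to the next, and the last leads to the idle level. Each cycle stage leads to the next with probability $1/(4\rho)$, and otherwise to the idle level. The idle and spare levels lead to the idle level. Finally, put
\[
q(\cdot|y,d)=\nu+\rho\,q^\circ(\cdot|y,d),
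\]
where $\nu(-s_j)=m_j$ and $\nu$ spreads the mass $1-\rho-m$ equally over the other levels. Decisions affect transitions only at marginal levels. At all times $t\ge1$, both groups have mass $m_j$ at $-s_j$.

\begin{lemma}\label{lem:realize}
In this society, let $z_j(t)$ be the mass of $\B$ selected at $-s_j$ at time $t$, minus the corresponding mass of $\A$. Consider the identity
\begin{equation}\label{eq:delay}
\delta_t=\sum_{j=0}^J\sum_{k=1}^Lh_{jk}\,z_j(t-k)+\xi\,4^{-t}r_t.
\end{equation}
\begin{enumerate}[(a)]
\item If $r\equiv0$, every trajectory satisfies \eqref{eq:delay} for $t>L$.
\item Prescribe values $z_j(t)\in[-m_j,m_j]$ for $-L\le t<0$, and let $0\le\xi\le1-m/(1-\rho)$. There are explicit initial distributions, both with mass $m_j$ at $-s_j$, from which \eqref{eq:delay} holds for all $t\ge0$.
\item Along any trajectory, $G_t\to0$ if and only if $\delta_t\to0$.
\end{enumerate}
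\end{lemma}

\begin{proof}
The term $\nu$ cancels in $a_t-b_t$. Whenever the groups have equal mass at $-s_j$, the difference between $\A$ and $\B$ at that level is $z_j(t)$ among the rejected and $-z_j(t)$ among the selected. Hence, for $t>L$, the signed measure $a_t-b_t$ gives the stage $(h,d,k)$ the mass
\begin{equation}\label{eq:stage}
(-1)^d\rho^k\sum_{j:\,h_j=h}z_j(t-k),
\end{equation}
split according to its bias. A difference on a cycle advances by one stage and is divided by four at each step. Summing over the positive levels gives (a).

For (b), evaluate \eqref{eq:stage} at $t=0$. On each track stage give its positive part to $\A$ and its negative part to $\B$. Put mass $\xi$ of $\A$ on stage $0$ of the first cycle, and mass $\xi$ of $\B$ on stage $0$ of the second. Split all these masses according to the biases. Together with the marginal levels, each group has now used at most $m/(1-\rho)+\xi\le1$, and we put the rest on the idle level. Then \eqref{eq:stage} holds for all $t\ge0$, and the cycles contribute $\xi4^{-t}r_t$ to $\delta_t$.

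For (c), Lemma \ref{lem:policy}(a) gives $|z_j(t)|\le|\delta_t|$. So if $\delta_t\to0$, then $a_t-b_t$ tends to zero off the idle level. It also tends to zero there, because its total mass is zero. The converse follows from $|\delta_t|\le G_t$.
\end{proof}

The last lemma is a version of the standard encoding of Turing machines \cite{Moore,KCG,SS}. A machine is \emph{immortal} if it runs forever from some configuration, where the state and the whole two-way infinite tape are arbitrary. Hooper \cite{Hooper} proved that it is undecidable whether a given machine is immortal. Below, a \emph{simple function} is a bounded, continuous, piecewise linear function on $\mathbb R$ with finitely many pieces and rational data.

\begin{lemma}\label{lem:machine}
From a Turing machine one can compute simple functions $\psi_{ij}$ for $i,j\in\{1,2\}$, a simple function $\chi$, and finite unions $V_1,V_2$ of compact rational intervals, such that the map
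\[
\Phi(v)_i=\psi_{i1}(v_1)+\psi_{i2}(v_2)
\]
has the following properties.
\begin{enumerate}[(a)]
\item Some forward orbit of $\Phi$ stays in $V_1\times V_2$ if and only if the machine is immortal.
\item From an input one can compute a rational point $v(0)$, in a fixed bounded set, whose orbit has $\chi(v_1(n))=0$ before the machine halts and $\chi(v_1(n))=1$ at the step when it halts.
\end{enumerate}
If only (a) is required, we may further assume that $V_j\subset(0,3/2]$, that $|\psi_{ij}|\le3/2$, and that each $\psi_{ij}$ is $7$-Lipschitz.
\end{lemma}

\begin{proof}
Let the symbols be $0,\dots,\ell-1$, with blank $0$. Encode a half-tape $\alpha_1\alpha_2\cdots$ by $\sum_i2\alpha_i(2\ell)^{-i}\in[0,1]$. Pushing the symbol $\alpha$ is then the map $u\mapsto(2\alpha+u)/(2\ell)$, and popping it is the inverse map. The images $I_\alpha$ of $[0,1]$ under the pushes are disjoint closed intervals.

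Consider a configuration with state number $\zeta$. Let $u_1$ encode the left half-tape, and let $u_2$ encode the right half-tape, including the scanned cell. Let $\alpha_1,\alpha_2$ be their first symbols. We represent the configuration by
\[
v_j=2(\ell^2\zeta+\ell\alpha_1+\alpha_2)+u_j,\qquad j=1,2.
\]
We use the same formula for arbitrary $u_j\in I_{\alpha_j}$. Different triples $(\zeta,\alpha_1,\alpha_2)$ give disjoint intervals, so each $v_j$ determines its triple. Let $\chi$ equal $1$ on the intervals of halting triples and $0$ on those of the other triples.

A non-halting triple determines the next state $\zeta'$ and affine updates $u_j\mapsto u_j'$. Let $V_j$ consist of those $v_j$ whose triple is non-halting and for which $u_j'$ lies in some interval $I_{\alpha_j'}$. On $V_1\times V_2$ put
\[
\Phi(v)_i=2(\ell^2\zeta'+\ell\alpha_1'+\alpha_2')+u_i',
\]
reading $\zeta',\alpha_1',u_1'$ from $v_1$ and $\alpha_2',u_2'$ from $v_2$. This has the required additive form. We extend all functions by linear interpolation. The map $\Phi$ follows every run of the machine, which proves (b) and one direction of (a).

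Conversely, suppose that an orbit stays in $V_1\times V_2$. After one step its two coordinates carry the same triple. Assign a half-tape to each $u\in[0,1]$ by popping symbols for as long as possible and then padding with blanks. This assignment commutes with pushes and with legal pops, so it turns the orbit into an infinite run.

For the last assertion, make an affine change of variable so that $V_1\times V_2$ and its image under $\Phi$ lie in $[1,3/2]^2$. Move a constant from $\psi_{ii}$ to the other summand so that $\psi_{ii}<0$. Choose $n\ge1$ such that every $2^{-n}\psi_{ij}$ is $1$-Lipschitz and at most $1/4$ in absolute value. Define
\[
\tilde V_j=\bigcup_{k=0}^n2^{-k}V_j,\qquad
\tilde\psi_{ij}(v)=\begin{cases}2v\cdot\mathbf 1\{i=j\},&0\le v\le3/4,\\ 2^{-n}\psi_{ij}(v),&1\le v\le3/2.\end{cases}
\]
Interpolate linearly on $[3/4,1]$, and extend by constants outside $[0,3/2]$. These functions satisfy the stated bounds.

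Consider an orbit of the new map that stays in $\tilde V_1\times\tilde V_2$. It never has exactly one coordinate in $[1,3/2]$, since that coordinate would next be negative. While neither coordinate is in $[1,3/2]$, both double. So the orbit reaches $V_1\times V_2$. From then on, every $n+1$ steps perform one step of $\Phi$ and end in $V_1\times V_2$ again. In the same way, an orbit of $\Phi$ in $V_1\times V_2$ gives an orbit of the new map in $\tilde V_1\times\tilde V_2$. Thus (a) is preserved.
\end{proof}

\subsection{Proof of Theorem \ref{th:threshold}}\label{app:threshold}

\begin{proof}[Proof of part (a)]
Apply Lemma \ref{lem:contract} with $d^*(y)=\mathbf 1\{y>0\}$. By Lemma \ref{lem:policy}(a),
\[
G_{t+1}\le(1-\epsilon)\bigl(G_t+(G_t-\Delta^*)_+\bigr).
\]
For $t\ge1$ we also have $G_t\le1-\epsilon$, and therefore $(1-\epsilon)(G_t-\Delta^*)_+\le(1-\epsilon-\Delta^*)_+G_t$. This gives the stated factor, which is less than one when $\epsilon>(1-\Delta^*)/2$.
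\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1: a weak amplifier.} Choose a rational $\rho$ with $(1+\Delta^*)/2<\rho<1-\epsilon_0$. We have $(1-\rho)\sum_{k\ge1}\rho^k=\rho>1-\rho+\Delta^*$. So there are a rational $\eta\in(\epsilon_0,1-\rho)$ and an integer $L_0$ with
\[
\eta\sum_{k=1}^{L_0}\rho^k>1-\rho+\Delta^*.
\]
Choose rationals $H_0$ and $\mu>0$ such that
\begin{equation}\label{eq:margin}
\eta+\Delta^*+4\mu<\eta H_0<1-\rho+\Delta^*-4\mu.
\end{equation}
Then $H_0=1+3\kappa$ for some $\kappa>0$. For $1\le k\le L_0$ put
\[
\omega_k=\rho^k\Big/\sum_{i=1}^{L_0}\rho^i,\qquad f_k=H_0\,\omega_k.
\]
The weights $\omega_k$ sum to one, the smallest is $\omega_{L_0}$, and $0<f_k\le\rho^k$.

\emph{Step 2: a network.} Apply Lemma \ref{lem:machine}(b) to a universal machine. A simple function of $v$ is a constant plus a linear combination of the functions $(v-\theta)_+$, where $\theta$ runs over its breakpoints. Take as units the quantities $(v_j(n)-\theta)_+$, over all breakpoints of $\chi$ and of the $\psi_{ij}$. Use two copies of these units, each updated from the other. Add a last unit, the \emph{alarm}, which starts at $0$ and takes the value $\chi(v_1(n))_+$ at step $n+1$. This gives a recursion
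\[
w(n+1)=(Aw(n)+\beta)_+\in[0,B]^N
\]
with rational $A$ and $\beta$, with $A_{ii}=0$, and with an integer $B\ge1$. Only the rational vector $w(0)$ depends on the input. The alarm $w_N$ is always zero if the machine does not halt. Otherwise its first nonzero value is $1$.

\emph{Step 3: folding the network into time.} Put $P=2^{N+1}$ and
\[
\Gamma=B\Bigl(\sum_{k=1}^{L_0}4^k+\sum_{i,j}|A_{ij}|\Bigr)+\max_i|\beta_i|.
\]
Choose an integer $K>L_0$ such that
\[
2^K\ge\Gamma,\qquad\Gamma4^{-K}\le\mu,\qquad3\Gamma4^{-K}\le\kappa\,\omega_{L_0}.
\]
For $1\le i\ne j\le N$, the differences $2^i-2^j$ are nonzero and pairwise distinct modulo $P$. Define the \emph{long lags} and their coefficients by
\[
k_{ij}=K(P+2^i-2^j),\qquad f_{k_{ij}}=4^{-k_{ij}}A_{ij}.
\]
Set all other $f_k$ with $L_0<k\le L:=2KP$ to zero. Since $k_{ij}\ge K$ and $\rho>1/2$, we have $|f_k|\le\rho^k$ for all $k$. The long coefficients have total absolute value at most $\Gamma4^{-K}$. Hence $H=\sum_kf_k$ satisfies $|H-H_0|\le\mu$.

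Define a sequence $R_t$ of period $KP$ by
\[
R_t=\begin{cases}\beta_i,&t\equiv K2^i\ \text{ for some }1\le i\le N,\\
0,&t\equiv K2^N+1,\dots,K2^N+K-1,\\
-\Gamma,&\text{otherwise.}\end{cases}
\]
The second case is a quiet interval after each slot of the alarm. Finally, put $U_t=w_i(n)$ if $t=K(nP+2^i)$ with $n\ge0$ and $1\le i\le N$, and put $U_t=0$ for all other integers $t$.

\emph{Step 4: the society.} Let $J$ be a large integer, with $J^{-2}\le\mu$ and $(1-1/J)(1+2\kappa)\ge1+\kappa$. Since $\Delta^*<1$, the penalty is positive beyond $\Delta^*$. So for small $s>0$ the function $g(\Delta)-p_\B s\Delta$ has minimizers on $[0,\infty)$. They are non-decreasing in $s$ and tend to $\Delta^*$ as $s\downarrow0$, and the minimizer is unique for all but countably many $s$. We can therefore choose $0<s_0<\dots<s_J<p_{\min}/2$ with unique minimizers
\[
\Delta^*\le\Lambda_0\le\dots\le\Lambda_J\le\Delta^*+\eta/J^2.
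\]

We use the construction preceding Lemma \ref{lem:realize}, with $r_t=-R_t/\Gamma$ and no spare levels. Each of the levels $-s_1,\dots,-s_J$ has mass $\eta/J$ and the row $(f_1,\dots,f_L)$. The level $-s_0$ has the zero row and the mass
\[
m_0=\eta H-\eta-\Lambda_J.
\]
By \eqref{eq:margin}, we have $m_0\ge2\mu$ and $m=\eta+m_0\le1-\rho-3\mu$. There are only two distinct rows, so the number of non-marginal levels does not depend on $J$. For large $J$, the smallest value of $\nu$ is therefore $\eta/J$. Since $|\Y|>J$, the mobility exceeds $\eta>\epsilon_0$.

The society is rational if the $s_j$ and $\Lambda_J$ are. For the three kinds of penalty listed in the theorem, small rational $s_j$ give $\Lambda_j=0$, $\Lambda_j=p_\B s_j/(2\lambda)$ and $\Lambda_j=\Delta^*$ respectively. This proves the assertions about rationality.

\emph{Step 5: the recurrence.} It is convenient to call the initial time $t_0=KP$. Define
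\[
x_t=H-\delta_t/\eta,\qquad u_t=1-\frac1\eta\sum_{j=1}^Jz_j(t).
\]
For $t<t_0$ prescribe $u_t=4^{-t}U_t/J\in[0,1]$, by taking $z_0(t)=0$ and $z_j(t)=\eta(1-u_t)/J$ for $j\ge1$. Apply Lemma \ref{lem:realize}(b) with $\xi=\eta\Gamma4^{-t_0}/J\le\mu$. We obtain initial distributions from which
\begin{equation}\label{eq:rec1}
x_t=\sum_kf_ku_{t-k}+4^{-t}R_t/J\qquad(t\ge t_0).
\end{equation}

We claim that $u_t=\varphi(x_t)$ for $t\ge t_0$, where
\[
\varphi(x)=\sum_{j=1}^J\min\Bigl\{\frac1J,\ \Bigl(x-\frac{J-j}J-\frac{\Lambda_J-\Lambda_j}\eta\Bigr)_+\Bigr\}\in[0,1].
\]
For $\delta_t\ge0$ this is Lemma \ref{lem:policy}(b), after substituting $\delta_t=\eta+m_0+\Lambda_J-\eta x_t$. Suppose that $\delta_t<0$. By induction, the earlier values of $u$ lie in $[0,1]$, so
\[
\delta_t=\eta\sum_kf_k(1-u_{t-k})-\eta4^{-t}R_t/J\ge-2\mu\ge-m_0.
\]
Lemma \ref{lem:policy}(a) then shows that nobody below $-s_0$ is selected. Thus $u_t=1=\varphi(x_t)$, and the claim holds. Since $0\le\Lambda_J-\Lambda_j\le\eta/J^2$, we have
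\begin{equation}\label{eq:phi}
\varphi(x)=x_+\ \text{ for }x\le1/J,\qquad\varphi(x)\ge\min\{1,(1-1/J)x\}\ \text{ for all }x.
\end{equation}

\emph{Step 6: the computation.} Let $T$ be the first time of the form $K(nP+2^N)$ with $U_T\ne0$. If the machine does not halt, put $T=\infty$. We show by induction that $u_t=4^{-t}U_t/J$ for all $t\le T$. Given this identity at earlier times, \eqref{eq:rec1} reads
\begin{equation}\label{eq:scaled}
J4^tx_t=\sum_{k=1}^{L_0}4^kf_kU_{t-k}+\sum_{i\ne j}A_{ij}U_{t-k_{ij}}+R_t.
\end{equation}
There are three cases.
\begin{itemize}
\item Let $t=K(nP+2^i)$ with $n\ge1$. The first sum vanishes, because $K>L_0$. In the second sum, a lag $k_{i'j'}$ reaches a slot of unit $j$ only if $2^{i'}-2^{j'}\equiv2^i-2^j\pmod P$. This forces $(i',j')=(i,j)$, and the slot then holds $w_j(n-1)$. So the right side of \eqref{eq:scaled} is $(Aw(n-1)+\beta)_i$.
\item Let $t$ lie in a quiet interval. The long lags reach only times that are not multiples of $K$. The only multiple of $K$ that a short lag can reach is the preceding slot of the alarm, which holds zero because it precedes $T$. So the right side is zero.
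\item At all other times $R_t=-\Gamma$, and the right side is at most zero.
\end{itemize}
In each case $(x_t)_+=4^{-t}U_t/J\le1/J$. The first identity in \eqref{eq:phi} completes the induction.

The time $t_0$ falls in the third case, so $\delta_{t_0}\ge\eta H>\eta+\Lambda_J$. Now modify both initial distributions by moving the mass $m_0$ from $-s_0$ to the idle level. By Lemma \ref{lem:policy}(b), we still have $u_{t_0}=0$. Decisions at $-s_0$ do not enter \eqref{eq:rec1}, so the sequences $x_t$ and $u_t$ are unchanged. The modified initial distributions are rational, and they are computable from $w(0)$.

If $T=\infty$, then $x_t\le\Gamma4^{-K}\le\mu$ for all $t\ge t_0$. By \eqref{eq:margin},
\[
\delta_t=\eta(H-x_t)\ge\eta H_0-2\mu>\epsilon_0+\Delta^*,
\]
as required.

\emph{Step 7: after halting.} Suppose that $T<\infty$, so that $u_T=4^{-T}/J$. For $t>T$ put
\[
M_t=\max_{T\le s<t}u_s\ge4^{-T}/J,\qquad\bar u_t=\sum_{k=1}^{L_0}\omega_ku_{t-k}.
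\]
In \eqref{eq:rec1}, the short lags contribute $(1+3\kappa)\bar u_t$. We split the rest into three parts.
\begin{itemize}
\item The long lags that reach times $s\ge T$ contribute at most $\Gamma4^{-K}M_t$ in absolute value.
\item The long lags that reach times $s<T$ contribute at most $\Gamma4^{-t}/J$ in absolute value. They contribute nothing unless $K$ divides $t$, in which case $t\ge T+K$.
\item The last term is at most $\Gamma4^{-t}/J$ in absolute value, and it vanishes for $T<t<T+K$.
\end{itemize}
Each part is thus bounded by $\Gamma4^{-K}M_t$. By the choice of $K$,
\[
x_t\ge(1+3\kappa)\bar u_t-\kappa\,\omega_{L_0}M_t.
\]
Together with \eqref{eq:phi} and the choice of $J$, this gives
\begin{equation}\label{eq:grow}
\bar u_t\ge\omega_{L_0}M_t\quad\Longrightarrow\quad u_t\ge\min\{1,(1+\kappa)\bar u_t\}\ge\bar u_t.
\end{equation}

We prove the hypothesis of \eqref{eq:grow} for all $t>T$ by induction. Let $s\in[T,t)$ attain $M_t$. If $s\ge t-L_0$, the term $u_s$ alone gives $\bar u_t\ge\omega_{L_0}M_t$. Otherwise, each $t'\in[t-L_0,t)$ is larger than $s$. The induction hypothesis and \eqref{eq:grow} then give $u_{t'}\ge\omega_{L_0}M_{t'}=\omega_{L_0}M_t$, and we average over $t'$.

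It follows that $u_t>0$ for all $t\ge T$. Moreover, every $L_0$ steps, the minimum of the last $L_0$ values either reaches $1$ or grows by a factor of at least $1+\kappa$. So $u_t=1$ for all large $t$. By \eqref{eq:rec1} we get $x_t\to H$, that is, $\delta_t\to0$. Lemma \ref{lem:realize}(c) gives $G_t\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:global}}\label{app:global}

\begin{lemma}\label{lem:global}
Let $L=1221$. From a Turing machine one can compute odd, $\frac12$-Lipschitz simple functions $f_1,\dots,f_L$ such that the recurrence
\begin{equation}\label{eq:rec2}
x_t=\sum_{k=1}^Lf_k(x_{t-k})
\end{equation}
has the following properties. If the machine is immortal, some solution has $|x_t|\ge1$ for all $t$. Otherwise every solution tends to zero. In both cases the only constant solution is zero.
\end{lemma}

\begin{proof}
\emph{Step 1: a network that conserves its sum.} Take $\psi_{ij}$ and $V_j$ as in the last assertion of Lemma \ref{lem:machine}. Let $P=33$, and consider nodes $0,\dots,32$. Give each node $i\ge1$ a type $(\tau_i,\varsigma_i)\in\{1,2\}\times\{\pm1\}$, using each type eight times. Put $W_0=\{0\}$, and $W_i=\varsigma_iV_{\tau_i}$ for $i\ge1$. Define
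\[
\phi_{ij}(v)=\frac vP+\frac{\varsigma_i}{16}\,\psi_{\tau_i\tau_j}(\varsigma_jv),
\]
where the second term is omitted if $i=0$ or $j=0$. These functions have Lipschitz constant at most $1/33+7/16<1/2$. They satisfy $|\phi_{ij}|\le1/4$ on $[-2,2]$, and $\sum_i\phi_{ij}(v)=v$.

We claim that the machine is immortal if and only if there is an infinite sequence with
\begin{equation}\label{eq:net}
w_i(n+1)=\sum_j\phi_{ij}(w_j(n)),\qquad w_i(n)\in W_i.
\end{equation}
An orbit $v(n)$ of $\Phi$ in $V_1\times V_2$ gives such a sequence, with $w_0=0$ and $w_i=\varsigma_iv_{\tau_i}$. Conversely, the condition $w_0(n+1)=0$ forces $\sum_jw_j(n)=0$. Then $w_i(n+1)$ has the form $\varsigma_iv_{\tau_i}(n+1)$ for $i\ge1$, and $v(1),v(2),\dots$ is an orbit of $\Phi$ in $V_1\times V_2$. This proves the claim.

\emph{Step 2: the recurrence.} Put $C_j=50(j+1)$ and $Z=\{0\}\cup\bigcup_j(C_j+W_j)$. Fix the signs $e_0=-1$ and $e_i=1$ for $i\ge1$. Let $\chi_{ij}$ equal $1+\phi_{ij}$ on $[-2,2]$, vanish outside $(-5,5)$, and be linear in between. It is $\frac12$-Lipschitz, with values in $[0,5/4]$. For $0\le x\le1700$ define
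\[
F(x)=x-\sum_{i,j}\chi_{ij}(x-C_j)-\tfrac12\min\{1,\operatorname{dist}(x,Z)\}
\]
and
\[
f_k(x)=\begin{cases}\displaystyle\sum_{i,j:\;P+i-j=k}e_ie_j\,\chi_{ij}(x-C_j),&1\le k<2P,\\[3mm]
F(x)/36,&k=2P,3P,\dots,37P,\\ 0,&\text{otherwise.}\end{cases}
\]
Extend each $f_k$ by a constant beyond $1700$, and then to an odd function. Note that $37P=L$.

At any point $x$, at most one index $j$ contributes to these sums. So $F$ is $18$-Lipschitz, and every $f_k$ is $\frac12$-Lipschitz. The sum in the definition of $F$ is less than $42$ and vanishes for $x\le45$. Hence $F(x)>0$ for $x>0$. It follows that
\begin{equation}\label{eq:diss}
\sum_k|f_k(x)|\le|x|,\quad\text{with equality if and only if }|x|\in Z.
\end{equation}

Consider a sequence of the form
\begin{equation}\label{eq:form}
x_{nP+i}=e_i\bigl(C_i+w_i(n)\bigr),\qquad w_i(n)\in W_i,\quad0\le i<P,\quad n\ge0.
\end{equation}
Through the lags below $2P$, the entry at time $nP+j$ contributes only to the times $(n+1)P+i$ with $0\le i<P$. Its contribution there is $e_i(1+\phi_{ij}(w_j(n)))$. Also $F(C_i+v)=C_i-P$ for $v\in W_i$, so the other lags contribute $e_i(C_i-P)$ in total. Therefore, for $n\ge36$, the recurrence \eqref{eq:rec2} at time $(n+1)P+i$ is equivalent to the equation in \eqref{eq:net}. In particular, an immortal machine gives a solution with $|x_t|\ge1$ for all $t$.

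\emph{Step 3: all other solutions.} For any solution of \eqref{eq:rec2}, put $E_t=\sum_k\sum_{i=0}^{k-1}|f_k(x_{t-i})|\ge0$. Then
\[
E_{t-1}-E_t=\Bigl(|x_t|-\sum_k|f_k(x_t)|\Bigr)+\Bigl(\sum_k|f_k(x_{t-k})|-|x_t|\Bigr).
\]
Both brackets are non-negative, so both tend to zero.

Suppose that $x_t\not\to0$. The solution is bounded, so a subsequence of its time shifts converges pointwise to a two-sided solution $\hat x$ with $\hat x_0\ne0$. Both brackets vanish identically along $\hat x$. By \eqref{eq:diss}, we have $|\hat x_t|\in Z$ for all $t$. There is also no cancellation in \eqref{eq:rec2}: if $f_k(\hat x_t)\ne0$, then $\hat x_{t+k}$ is nonzero and has the sign of $f_k(\hat x_t)$.

Each nonzero entry can be written uniquely as $\hat x_t=\sigma e_j(C_j+v)$, with $\sigma=\pm1$ and $v\in W_j$. The lag $P+i-j$ then forces $\hat x_{t-j+P+i}$ to have sign $\sigma e_i$, for every $i$. The lags $2P$ and $3P$ pass signs on unchanged. Hence
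\[
\operatorname{sign}\hat x_{t-j+nP+i}=\sigma e_i\qquad(n\ge3,\ 0\le i<P).
\]
This eventual pattern determines $\sigma$, which is the majority sign. It also determines $t-j$ modulo $P$, which is the position of the minority sign. These two quantities are therefore the same for all nonzero entries, and all late entries are nonzero. After a time shift and a global change of sign, $\hat x$ has the form \eqref{eq:form}. By Steps 1 and 2, the machine is immortal.

Since $\hat x$ takes both signs, this argument also excludes nonzero constant solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:global}]
Given a machine, take the recurrence of Lemma \ref{lem:global} and double all its lags. The new solutions are the interleavings of two old ones, so the conclusions of the lemma still hold. Now $L=2442$ and $f_1=0$.

Let $0=\theta_0<\dots<\theta_{J+1}=1700$ include all non-negative breakpoints of the $f_k$. In the construction preceding Lemma \ref{lem:realize}, take
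\[
\rho=1-2\cdot10^{-4},\qquad\eta=10^{-4}/1700,\qquad m_j=\eta(\theta_{j+1}-\theta_j),\qquad r\equiv0.
\]
Let $h_{jk}$ be the slope of $f_k$ on $[\theta_j,\theta_{j+1}]$. This is allowed, since $\rho^L\ge1-2442\cdot2\cdot10^{-4}>1/2$. Choose rational $s_j$ below a fixed positive rational that is smaller than both $g'_+(0)$ and $p_{\min}/2$.

Add spare levels until $|\Y|\min_jm_j\ge10^{-4}$. The measure $\nu$ spreads mass $10^{-4}$ equally over the non-marginal levels, so the mobility is at least $10^{-4}$. Since $h_{j1}=0$, the first stage of every track has bias zero. Place the negative level of $(h,1,1)$ above that of $(h,0,1)$ for each row $h$. Then selection is beneficial.

All minimizers $\Lambda_j$ are zero, whichever group is ahead. By Lemma \ref{lem:policy}(b), whenever both groups have the marginal masses $m_j$,
\[
z_j(t)=\operatorname{sign}(\delta_t)\min\{m_j,(|\delta_t|-\eta\theta_j)_+\},\qquad\text{so}\qquad\sum_jh_{jk}z_j(t)=\eta f_k(\delta_t/\eta).
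\]
By Lemma \ref{lem:realize}(a), $x_t=\delta_t/\eta$ eventually satisfies \eqref{eq:rec2} along every trajectory. By Lemma \ref{lem:realize}(b) with $\xi=0$, every solution of \eqref{eq:rec2} arises from a trajectory. Lemmas \ref{lem:realize}(c) and \ref{lem:global} now show that the penalty is equalizing if and only if the machine is not immortal. Hooper's theorem gives undecidability.

Finally, a stationary state gives a constant solution, so it has $\delta=0$. The only optimal policy is then $\mathbf 1\{y>0\}$, and both groups follow the same positive Markov chain. Both must have its unique stationary distribution. Conversely, this pair of distributions is stationary.
\end{proof}

\subsection{Proof of Theorem \ref{th:safe}}\label{app:safe}

\begin{proof}
\emph{Sufficiency.} Let $\Psi$ be offset-free. By convexity, moving a coordinate of $v$ towards zero does not increase $\Psi(v)$. Let $S_\A(x)$ and $S_\B(x)$ be the masses that an optimal policy selects at feature $x$.

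If $y(x)<0$, both masses vanish, since otherwise setting them to zero would be an improvement. If $y(x)>0$, both are at least $\min\{a(x),b(x)\}$. Indeed, raising any smaller mass to this value increases utility, and leaves $v(x)$ between zero and its old value. In both cases, $v(x)$ lies between $0$ and $a(x)-b(x)$. Hence
\[
|v(x)|+|a(x)-b(x)-v(x)|=|a(x)-b(x)|.
\]
The two laws of $(Y_t,D_t)$ are therefore at distance exactly $G_t$. Lemma \ref{lem:contract} gives $G_{t+1}\le(1-\epsilon)G_t$.

Within either group, the policy differs from $\mathbf 1\{y>0\}$ on a mass of at most $G_t$. Let $N_t$ be the total variation distance between that group's distributions with and without regulation. The corresponding laws of $(Y_t,D_t)$ are at distance at most $N_t+G_t$. So $N_0=0$ and $N_{t+1}\le(1-\epsilon)(N_t+G_t)$, which gives
\[
N_t+G_t\le(t+1)(1-\epsilon)^tG_0.
\]
Under both policies $0\le D_tY_t\le y_{\max}$. Summing over $t$ gives the bound on utility.

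\emph{Necessity.} Suppose that $\Psi(v)<\Psi(v^0)$, where $v^0$ is $v$ with coordinate $i$ replaced by zero. By continuity, we may assume that the positive and negative parts of $v$ each have mass less than one. Exchanging the groups if needed, assume that $v(i)<0$. Let $\mathbf e_i$ be the $i$th unit vector. By convexity, there are $\theta_0,\kappa>0$ such that $\theta\mapsto\Psi(v^0-\theta\mathbf e_i)$ has slope at most $-\kappa$ on $(-\infty,\theta_0]$.

Take as features the support of $v$ together with one more feature $k$. For a small $\zeta\in(0,\theta_0)$ put
\[
a(i)=2\zeta,\quad b(i)=\zeta,\qquad a(x)=v(x)_++\zeta,\quad b(x)=(-v(x))_++\zeta\quad(x\ne i,k).
\]
Put the remaining mass of each group, which is positive, on $k$. Then $a\ne b$.

The function $\Psi$ is Lipschitz on the bounded set of feasible vectors. Give $k$ a sufficiently negative qualification, and give the features other than $i$ and $k$ sufficiently large positive ones. An optimal policy then rejects everybody at $k$ and selects everybody at those other features. Choose $y(i)\in(-\kappa,0)$. The objective is then strictly increasing in $S_\B(i)$ and strictly decreasing in $S_\A(i)$. So at $i$ the institution selects all of $\B$ and none of $\A$.

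We now choose a positive kernel that makes $(a,b)$ stationary. Let $\nu$ be a positive probability distribution with $\nu(x)<\min\{a(x),b(x)\}$ for all $x\ne i$. Under either decision, an individual at $x\ne i$ is redrawn from $\nu$ with probability $\zeta$ and otherwise stays. For individuals at $i$, put
\[
q(x|i,0)=\frac{a(x)-(1-\zeta)\,a(x)\mathbf 1\{x\ne i\}-\zeta\,(1-a(i))\,\nu(x)}{a(i)},
\]
and define $q(x|i,1)$ by the same formula with $b$ in place of $a$. Both are probability distributions with positive entries. By construction, they restore $a$ and $b$ exactly. The society therefore has positive mobility and an unequal stationary state.
\end{proof}

\subsection{Proof of Theorem \ref{th:patient}}\label{app:patient}

\begin{proof}
Let $V$ be the discounted value function of one individual without regulation:
\[
V(y)=\max_dQ(y,d),\qquad Q(y,d)=dy+\gamma\sum_{y'}q(y'|y,d)V(y').
\]
Let $d^*$ be a maximizing rule. Let $\theta$ and $\Theta$ be the minimum and maximum over $y$ of $|Q(y,1)-Q(y,0)|$. By telescoping, the objective of any sequence of policies equals
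\begin{equation}\label{eq:loss}
\E[V(Y_0)]-\sum_{t\ge0}\gamma^t\ell_t,\qquad\ell_t=\E[V(Y_t)-Q(Y_t,D_t)]+g(\Delta_t)\ge0.
\end{equation}
Under the hard constraint, the last term is omitted.

We first bound $\theta$ and $\Theta$ as $\gamma\to1$. The decomposition of $q$ in Lemma \ref{lem:contract} gives
\[
\max V-\min V\le2y_{\max}+(1-\epsilon)(\max V-\min V).
\]
Hence $\Theta\le3y_{\max}/\epsilon$. Next, change $d^*$ at a level that attains $\theta$. By \eqref{eq:loss} with $g=0$, we obtain two distinct rules whose discounted utilities, multiplied by $1-\gamma$, are within $\theta$ of the best possible. For each of the finitely many rules, this normalized utility tends to the long-run average utility as $\gamma\to1$. So $\liminf_{\gamma\to1}\theta$ is at least the positive margin between the best and second-best averages. There is therefore $\gamma_0<1$ such that
\begin{equation}\label{eq:patience}
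\kappa:=p_{\min}\theta\epsilon-(1-\gamma)\Theta/\epsilon>0\qquad\text{for all }\gamma\in(\gamma_0,1).
\end{equation}

Take an optimal sequence of policies, and put $K_t=\sum_{s\ge t}\gamma^{s-t}\ell_s$. From time $t$ onwards, the institution could instead use the following policy. At each level with $d^*(y)=1$, select from each group the smaller of the two groups' current masses, and select nobody else. This policy has no disparity, and its loss at time $s$ is at most $\Theta G_s$. The two laws of $(Y_s,D_s)$ are at distance $G_s$, so the gap contracts by the factor $1-\epsilon$ at each step. Optimality therefore gives
\[
K_t\le\Theta G_t/\epsilon.
\]

Along the optimal sequence, $\ell_t\ge p_{\min}\theta\sum_c\Pr(D_t\ne d^*(Y_t)\,|\,C=c)$. By Lemma \ref{lem:contract},
\[
p_{\min}\theta\,G_{t+1}\le(1-\epsilon)\,p_{\min}\theta\,G_t+\ell_t.
\]
Also $\gamma K_{t+1}=K_t-\ell_t$. Put $W_t=\gamma K_t+p_{\min}\theta\,G_t$. Adding the last two relations and using \eqref{eq:patience}, we get
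\[
W_{t+1}\le W_t+(1-\gamma)K_t-p_{\min}\theta\epsilon\,G_t\le W_t-\kappa G_t.
\]
Since $p_{\min}\theta\,G_t\le W_t\le(\Theta/\epsilon+p_{\min}\theta)\,G_t$, both $W_t$ and $G_t$ tend to zero geometrically.
\end{proof}

\end{document}
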